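\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\EP}[1]{\mathbb{E}_{f\sim P}\!\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\!\left[#1\right]}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\ii}[1]{\{1,\ldots,#1\}}
\newcommand{\al}[1]{{\small\sf #1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcounter{algo}[section]
\renewcommand{\thealgo}{\thesection.\arabic{algo}}
\newcommand{\algo}[2]{\refstepcounter{algo}
\begin{center}\fbox{\parbox{0.94\textwidth}{\smallskip
{\bf Algorithm \thealgo: #1}#2}}\end{center}}

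\title{Two complexity thresholds for nonconvex finite sums\\
       with a few terms left out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many of the $N$ terms of a nonconvex finite sum in $n$ variables
must be left out before a local minimizer of the remaining sum becomes easy to
compute. The terms are assumed to have bounded second and third derivatives,
Lipschitz third derivatives and gradients pointing outwards beyond some ball.
No direction may be both flat and free of sampling noise at a near-critical
point. The sum may have degenerate critical points. Two algorithms are
presented that reach a nondegenerate local minimizer to accuracy $\epsilon$ in
an expected $\calO(N^{8/3}+\log(1/\epsilon))$ passes over the data, when $N$ is
polynomially large in $n$. The first chooses a prescribed number of terms to
discard, of order $nN^{1/3}\log N$. The second uses gradients only. It succeeds
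with high probability on a random split whose held-out part, which it may read,
has size of order $nN^{2/3}$. Both exponents are optimal: below these powers of
$N$, every algorithm needs a power of $1/\epsilon$ evaluations on some
two-dimensional example.
\end{abstract}

\section{Introduction}\label{s:intro}

Complexity bounds for smooth nonconvex minimization grow like a power of
$1/\epsilon$, where $\epsilon$ is the required gradient norm, and are thus
exponential in the number of correct digits. Gratton, Jerad and Toint
\cite{GJT} prove bounds of this type for two classes of noise-tolerant methods
that never evaluate the objective function. After testing them on finite sums
from machine learning, they note a gap between theory and observation, and
suggest that the worst case may be rare. On the other hand, Toint
\cite{Toint24} shows that examples of slow convergence for adaptive
regularization are not isolated.

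For a finite sum, rarity can be measured without perturbing any of the data.
One simply counts the terms that must be removed before the problem becomes
easy. Such removals are routine: some terms are discarded by choice, and others
are set aside at random for validation. We determine how this count grows with
the number of terms in both situations, after a short review of what is known.

\subsection{Related work}

Variance reduction finds an $\epsilon$-critical point of a sum of $N$ terms
with $\calO(N+\sqrt N\epsilon^{-2})$ term gradients \cite{Fang18}. A power of
$1/\epsilon$ is unavoidable for general nonconvex functions, whatever the order
of the available derivatives \cite{Carmon20} and already in dimension two
\cite{Vavasis93,BubeckMik20}. On bounded domains, computing a critical point to
high accuracy is complete for PPAD$\,\cap\,$PLS \cite{Fearnley22}, and
approximating a local minimizer is NP-hard \cite{AhmadiZhang22}.

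Better bounds for empirical risks rest on assumptions about the landscape. The
closest work is that of Mei, Bai and Montanari \cite{Mei18}. They show that a
large sample inherits the ``strongly Morse'' property, a uniform nondegeneracy
of all critical points, if the population risk has it. Algorithms with growing
sample sizes exploit this in \cite{Mokhtari19}. Smoothed analysis
\cite{SpielmanTeng04,BeierVocking06} adds a continuous random perturbation to
the input instead. Cortild and Cartis \cite{CortildCartis26} have recently
applied it to first-order methods for convex and gradient-dominated functions.
Finally, the transversality theorem \cite{GuilleminPollack74} shows that almost
every member of a rich enough continuous family of functions is Morse. It
provides no algorithm and does not apply to the finitely many sub-sums of a
given sum.

\subsection{Our contributions}

We assume that the terms have bounded second and third derivatives, the latter
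being $\alpha$-H\"older for some $\alpha\in[0,1]$, and that their gradients
point outwards beyond some ball. We also assume that no direction is both flat
and noise-free at a near-critical point. A prescribed number $m$ of the $N$
terms is kept. Treating the constants of these assumptions as fixed, we obtain
the following results in dimension $n$.
\begin{enumerate}
\item If $N-m\gtrsim n\,m^{1/(2+\alpha)}\log N$ and $N-m$ is at most a small
  fraction of $N$, a trimming algorithm selects $m$ terms and computes a
  nondegenerate local minimizer of their sum to accuracy $\epsilon$. It needs
  $\calO(m^{8/3}+\log(1/\epsilon))$ passes in expectation, for every data set
  satisfying the assumptions.
\item If $\min[m,N-m]\gtrsim n\,m^{2/(2+\alpha)}$, an objective-function-free
  algorithm with access to all $N$ terms achieves the same, with high
  probability, for $m$ terms imposed at random. This covers independent samples
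  from any distribution satisfying the assumptions, discrete or not.
\item Both exponents are optimal. If $N-m\le m^{1/(2+\alpha)}$ for chosen
  terms, or $N-m\le m^{2/(2+\alpha)}$ for a random split of a fixed data set,
  every algorithm needs $\Omega((m\epsilon)^{-1/9})$ passes on some example
  with $n=2$.
\end{enumerate}
For Lipschitz third derivatives, the thresholds are therefore $N^{1/3}$ (up to
a logarithm) and $N^{2/3}$. If only the Hessians are Lipschitz, the first
becomes $N^{1/2}$ and no random split is sufficient.

Section~\ref{s:frame} states the assumptions and the tools common to both
algorithms. Chosen and random terms are treated in Sections~\ref{s:trim} and
\ref{s:swap}, the lower bounds are proved in Section~\ref{s:lower}, and
Section~\ref{s:concl} concludes. The technical lemmas are proved in the
Appendix.

\section{A framework for finite sums with omitted terms}\label{s:frame}

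We are given a list $f_1,\ldots,f_N$ of functions from $\R^n$ to $\R$ and an
integer $m$ with $1\le m<N$. We consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}F_S(x),\qquad F_S(x)\eqdef\frac1{|S|}\sum_{j\in S}f_j(x),
\end{equation}
where $S\subset\ii N$ has $m$ elements, and we set $q\eqdef\min[m,N-m]$. A
\emph{pass} is an evaluation of the terms and of their gradients at one point.

The assumptions refer to a distribution $P$ on functions, and to
$F(x)\eqdef\EP{f(x)}$. For a fixed data set, $P$ is uniform on the list and $F$
is the full average. For independent samples, $P$ is their common law. Below,
$f$ is any function that $P$ can produce, norms are Euclidean or induced, and
$L\ge1$, $R\ge1$, $\varsigma\in(0,1]$ and $\alpha\in[0,1]$ are known constants.
We write $\calB=\{x:\|x\|\le R\}$.

\begin{assumption}\label{AS1}
Each $f$ is three times continuously differentiable and, for all $x,y\in\R^n$,
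\[
\|\nabla^2f(x)\|\le L,\qquad\|\nabla^3f(x)\|\le L,\qquad
\|\nabla^3f(x)-\nabla^3f(y)\|\le L\|x-y\|^\alpha.
\]
\end{assumption}

\begin{assumption}\label{AS2}
Each $f$ satisfies $\|\nabla f(x)\|\le L$ if $\|x\|\le R$, and
$x^T\nabla f(x)\ge0$ if $\|x\|\ge R$.
\end{assumption}

\begin{assumption}\label{AS3}
For all $x\in\calB$ and all unit vectors $v$,
\[
\|\nabla F(x)\|+\|\nabla^2F(x)v\|+\EP{|v^T\nabla f(x)|}\ge\varsigma.
\]
\end{assumption}

Assumption~\ref{AS2} holds for a Lipschitz loss with weight decay. It implies
that $f(\Pi x)\le f(x)$, where $\Pi$ is the projection on $\calB$. Subtracting
constants, we suppose in Sections~\ref{s:trim} and \ref{s:swap} that $f(0)=0$,
so that $|f|\le LR$ on $\calB$.

Assumption~\ref{AS3} is a quantitative transversality condition. Some condition
of this kind is needed, because omitting terms changes nothing when they are
all equal. It holds if $F$ is strongly Morse. It also holds \emph{whatever the
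critical points of $F$} if the covariance of $\nabla f(x)$ is at least
$\varsigma L\,I$ on $\calB$, a requirement similar to that used in
\cite{Daneshmand18} to escape saddles. For instance, let
$f(x)=\log(1+e^{-b\Phi(x,a)})+r(x)$ be a regularized logistic loss, where each
label $b=\pm1$ has probability at least $\theta$ given the input $a$. The losses
for the two labels differ by $\Phi(x,a)$, so the last term in
Assumption~\ref{AS3} is at least $\theta\,\E{|v^T\nabla_x\Phi(x,a)|}$.

Both algorithms use a steplength $t$, a curvature level $\lambda$ and a
gradient tolerance $\gamma$ such that
\begin{equation}\label{params}
\frac1m\le t\le t_*\eqdef\frac{\varsigma}{128L}\,m^{-\frac1{2+\alpha}},\qquad
\lambda=\frac{\varsigma}{256\,mt},\qquad\gamma=\frac{\lambda^2}{L}.
\end{equation}
These relations imply that
\begin{equation}\label{small}
t\le1,\qquad Lt\le\frac{\varsigma}{128},\qquad
Lmt^{2+\alpha}\le\frac{\varsigma}{128},\qquad
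\gamma\le\lambda\le\frac{\varsigma}{256},
\end{equation}
and that
\begin{equation}\label{cond}
\frac L\lambda=2m^{\frac{1+\alpha}{2+\alpha}}\le2m^{2/3}
\quad\text{if }t=t_*.
\end{equation}
Assumptions~\ref{AS1} and \ref{AS2} also give the usual decrease
\begin{equation}\label{descent}
F_S\big(\Pi[x-\nabla F_S(x)/L]\big)\le F_S(x)-\frac{\gamma^2}{2L}
\quad\text{if }\|\nabla F_S(x)\|>\gamma.
\end{equation}

The \emph{curvature test} for $F_S$ at $x$ symmetrizes the matrix of forward
differences of $\nabla F_S$ with increment $2\lambda/(L\sqrt n)$. This takes
$n$ passes. Each column has error at most $\lambda/\sqrt n$, so the resulting
matrix $H$ satisfies
\begin{equation}\label{Herr}
\|H-\nabla^2F_S(x)\|\le\lambda.
\end{equation}
The test returns the smallest eigenvalue $\ell$ of $H$ and an associated unit
eigenvector $v$. We call $x$ \emph{certified} for $F_S$ if
$\|\nabla F_S(x)\|\le\gamma$ and $\ell\ge3\lambda$. A standard contraction
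argument shows that it is enough to find such a point.

\begin{lemma}\label{l:cert}
Suppose that Assumption~\ref{AS1} and \eqref{params} hold, and that $x$ is
certified for $F_S$. Then $F_S$ has a local minimizer $x_*$ with
$\nabla^2F_S(x_*)\succeq\lambda I$ such that, for all $\epsilon\in(0,1)$, the
iteration $y\leftarrow y-H^{-1}\nabla F_S(y)$ started at $x$ gives
$\|y-x_*\|\le\epsilon$ and $\|\nabla F_S(y)\|\le\epsilon$ after
$\lceil3\log(1/\epsilon)\rceil$ steps.
\end{lemma}

\begin{proof}See Appendix.\end{proof}

When the test fails, we step along $v$ or $-v$. As in methods for escaping
degenerate saddles \cite{AnandGe16}, the freedom of sign neutralizes the cubic
term.

\begin{lemma}\label{l:probe}
Suppose that Assumption~\ref{AS1} holds. For a unit vector $v$, let
\[
\delta_S(x,v)\eqdef\tfrac16\,v^T\big[\nabla F_S(x-tv)+4\nabla F_S(x)
+\nabla F_S(x+tv)\big].
\]
Then, for $e=\pm1$,
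\[
F_S(x+etv)\le F_S(x)+et\,\delta_S(x,v)+\frac{t^2}2v^T\nabla^2F_S(x)v
+\frac L3t^{3+\alpha}.
\]
\end{lemma}

\begin{proof}See Appendix.\end{proof}

We will also use the fact that, for reals $d_1,\ldots,d_r$ with mean $\bar d$
and any real $c$,
\begin{equation}\label{mad}
\frac1r\sum_{j=1}^r|d_j-c|\ge
\frac12\Big(\frac1r\sum_{j=1}^r|d_j|-|\bar d|\Big).
\end{equation}
It follows by averaging $|d_j|\le|d_j-c|+|c-\bar d|+|\bar d|$, because
$|c-\bar d|$ is at most the left-hand side.

The two analyses share one mechanism. Exchanging a kept term for an omitted one
changes the slope along a flat direction by about $1/m$, and a step of length
$t$ then gains about $t/m$. The exchange has a price, roughly $1/(qm)$ if the
terms can be chosen and $1/(\sqrt q\,m)$ if they are random. Since the objective
is bounded below, flat directions cannot persist once the gain exceeds the
price.

\section{A trimming algorithm for chosen terms}\label{s:trim}

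In this section the list is fixed and the algorithm selects $S$. We attach a
random offset $c_j$ to each term and decrease
\[
\Psi(x)\eqdef\min_{|S|=m}\ \frac1m\sum_{j\in S}\big(f_j(x)+c_j\big).
\]
Without offsets, this is the trimmed objective of robust statistics
\cite{Rousseeuw06}. Random offsets are familiar from perturbed-leader methods
\cite{KalaiVempala05}. Here they ensure that terms with different gradients are
always nearly tied at the trimming level.

\algo{\al{TRIM}}{
\begin{description}
\item[Step 0: Initialization.] Draw $c_1,\ldots,c_N$ independently and
  uniformly in $[0,\Theta]$, where $\Theta=24LRN/q$. Set $x=0$.
\item[Step 1: Selection.] Let $S$ index the $m$ smallest values of
  $f_j(x)+c_j$.
\item[Step 2: Gradient step.] If $\|\nabla F_S(x)\|>\gamma$, replace $x$ by
  $\Pi[x-\nabla F_S(x)/L]$ and go to Step~1.
\item[Step 3: Curvature test.] Compute $(\ell,v)$ for $F_S$ at $x$. If
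  $\ell\ge3\lambda$, return $(S,x)$.
\item[Step 4: Two-sided step.] Let $x^+$ minimize $\Psi$ over the two points
  $\Pi[x\pm tv]$. If
  \begin{equation}\label{trimdec}
  \Psi(x^+)\le\Psi(x)-\frac{\varsigma t}{128m},
  \end{equation}
  replace $x$ by $x^+$ and go to Step~1. Otherwise go to Step~0.
\end{description}}

We analyze this algorithm for $t=t_*$ and
\begin{equation}\label{trimrange}
10^8\,\frac{L^3R}{\varsigma^3}\,n\,m^{\frac1{2+\alpha}}\log N
\ \le\ N-m\ \le\ \frac{\varsigma N}{32L},
\end{equation}
making no attempt to optimize numerical constants. Then $N\ge32$, $q=N-m$,
$n\le m^{2/3}$ and
\begin{equation}\label{Xi}
\Xi\eqdef\frac{\varsigma^2tq}{L^2R}\ge5\cdot10^5\,n\log N.
\end{equation}
In particular $mt\ge\Xi\ge1$, so \eqref{params} holds. The first lemma
describes the near-ties, uniformly in $x$ and $v$.

\begin{lemma}\label{l:offsets}
Suppose that Assumptions~\ref{AS1} and \ref{AS2} and \eqref{trimrange} hold,
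and that $t=t_*$. With probability at least $\frac12$, the offsets have the
following property. Let $x\in\calB$, $\|v\|=1$ and $c\in[-L,L]$ be such that
\begin{equation}\label{spread}
\frac1N\sum_{j=1}^N|v^T\nabla f_j(x)-c|\ge\frac\varsigma4,
\end{equation}
and let $\tau$ be the $m$-th smallest value of $f_j(x)+c_j$. Then some index
$b$ satisfies
\begin{equation}\label{partner}
|v^T\nabla f_b(x)-c|\ge\frac\varsigma{16}\quad\text{and}\quad
\tau<f_b(x)+c_b\le\tau+\frac{\varsigma t}{64}.
\end{equation}
\end{lemma}

\begin{proof}See Appendix.\end{proof}

\begin{theorem}\label{t:trim}
Suppose that Assumptions~\ref{AS1}--\ref{AS3} hold for the uniform distribution
on a fixed list, and that \eqref{trimrange} holds. Then \al{TRIM} with $t=t_*$
almost surely returns a set $S$ of $m$ indices and a point certified for $F_S$.
For all $\epsilon\in(0,1)$, a local minimizer $x_*$ of $F_S$ with
$\nabla^2F_S(x_*)\succeq\frac12Lm^{-2/3}I$ is therefore computed to accuracy
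$\epsilon$ in an expected number of passes at most
\begin{equation}\label{cost}
\kappa Rm^{8/3}+\lceil3\log(1/\epsilon)\rceil,
\end{equation}
where $\kappa$ is an absolute constant.
\end{theorem}

\begin{proof}
We first show that \eqref{trimdec} always holds if the offsets have the
property of Lemma~\ref{l:offsets}. At Step~4, we have that
$\|\nabla F_S(x)\|\le\gamma$ and $\ell<3\lambda$. Since projecting does not
increase $\Psi$, it suffices to prove that
\begin{equation}\label{second}
D\eqdef\Psi(x+tv)+\Psi(x-tv)-2\Psi(x)\le-\frac{\varsigma t}{64m}.
\end{equation}
Bounding $\Psi(x\pm tv)$ with the current set $S$, adding the two inequalities
of Lemma~\ref{l:probe} and using \eqref{Herr}, we obtain that
\begin{equation}\label{D0}
D\le t^2(\ell+\lambda)+\tfrac23Lt^{3+\alpha}.
\end{equation}
If $\ell\le-\varsigma/8$, then \eqref{small} gives
$D\le-\varsigma t^2/16$, and \eqref{second} follows from $mt\ge1$.

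Otherwise $|\ell|\le\varsigma/8$. Because $F-F_S=\frac qN(F_{S^c}-F_S)$, the
gradients of $F$ and $F_S$ at $x$ differ by at most $2Lq/N\le\varsigma/16$, and
so do their Hessians. Hence
\[
\|\nabla F(x)\|\le\lambda+\frac\varsigma{16}\quad\text{and}\quad
\|\nabla^2F(x)v\|\le\lambda+\frac{3\varsigma}{16}.
\]
Let $d_j=v^T\nabla f_j(x)$, and let $a\in S$ be such that $f_a(x)+c_a=\tau$.
By \eqref{mad} and Assumption~\ref{AS3},
\[
\frac1N\sum_{j=1}^N|d_j-d_a|
\ge\frac12\big(\varsigma-2\|\nabla F(x)\|-\|\nabla^2F(x)v\|\big)
\ge\frac\varsigma4.
\]
Lemma~\ref{l:offsets} with $c=d_a$ thus provides an index $b$ satisfying
\eqref{partner}, which forces $b\notin S$. Choose $e=\pm1$ such that
$e(d_b-d_a)\le-\varsigma/16$. Then
\[
\big(f_b(x+etv)+c_b\big)-\big(f_a(x+etv)+c_a\big)
\le\frac{\varsigma t}{64}-\frac{\varsigma t}{16}+Lt^2.
\]
We now bound $\Psi(x+etv)$ with the set $S\cup\{b\}\setminus\{a\}$, and
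$\Psi(x-etv)$ with $S$ as before. This improves \eqref{D0} to
\begin{align*}
D&\le4\lambda t^2+\frac23Lt^{3+\alpha}
+\frac1m\Big(\frac{\varsigma t}{64}-\frac{\varsigma t}{16}+Lt^2\Big)\\
&\le\frac{\varsigma t}m
\Big(\frac1{64}+\frac1{192}+\frac1{64}-\frac1{16}+\frac1{128}\Big)
=-\frac7{384}\,\frac{\varsigma t}m,
\end{align*}
where we used \eqref{params} and \eqref{small}. This proves \eqref{second}.

Consider now the iterations following any one draw of the offsets. We have that
$\Psi\ge\Psi(0)-LR$ on $\calB$. By \eqref{descent}, each gradient step decreases
$\Psi$ by at least $\gamma^2/(2L)$. In view of \eqref{cond}, there are at most
$2R(L/\lambda)^4\le32Rm^{8/3}$ such steps. By \eqref{trimdec} and \eqref{Xi},
the number of accepted two-sided steps is at most
$128LRm/(\varsigma t)\le mq\le m^2$. Each visit to Steps~3 and 4 costs at most
$n+3$ passes, and $n\le m^{2/3}$. Each draw therefore costs $\calO(Rm^{8/3})$
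passes, and ends at Step~3 with probability at least $\frac12$. The expected
number of draws is at most two, and Lemma~\ref{l:cert} and \eqref{cond}
conclude the proof.
\end{proof}

\section{An exchange algorithm for random terms}\label{s:swap}

The set returned by \al{TRIM} depends on the values of the terms. We now turn
to the harder case where the set is imposed and random, as it is for a training
sample. The problem to be solved is \eqref{problem} with $S=\ii m$, under the
following assumption.

\begin{assumption}\label{AS4}
Either (a) the list is a uniformly random reordering of a fixed collection of
$N$ functions, on which $P$ is uniform, or (b) its entries are independent with
law $P$.
\end{assumption}

In both cases the law of the list is invariant under permutations. Our
algorithm scrambles the list by a random number of exchanges between kept and
omitted terms. It then undoes them one at a time while minimizing, and never
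evaluates a function value. Below, $F_k$ is the average of the first $m$
entries of the list at the start of iteration $k$.

\algo{\al{SWAP}}{
\begin{description}
\item[Step 0: Initialization.] Let $T=\lceil m\sqrt{q/n}\,\rceil$. Draw,
  independently and uniformly, $K\in\{0,\ldots,T-1\}$ and pairs
  $(a_k,b_k)\in\ii m\times\{m+1,\ldots,N\}$ for $0\le k<T$. For
  $k=K-1,\ldots,0$ in turn, exchange the entries in positions $a_k$ and $b_k$.
  Set $y_0=0$ and $k=0$.
\item[Step 1: Gradient steps.] Starting from $y_k$, repeat
  $x\leftarrow\Pi[x-\nabla F_k(x)/L]$ as long as $\|\nabla F_k(x)\|>\gamma$.
  Call the result $x_k$.
\item[Step 2: Curvature test.] Compute $(\ell_k,v_k)$ for $F_k$ at $x_k$. If
  $k=K$, return $x_k$.
\item[Step 3: Exchange.] Exchange the entries in positions $a_k$ and $b_k$,
  which defines $F_{k+1}$.
\item[Step 4: Two-sided step.] If $\ell_k\ge3\lambda$, set $y_{k+1}=x_k$.
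  Otherwise compute the quantity $\delta$ of Lemma~\ref{l:probe} for $F_{k+1}$
  at $(x_k,v_k)$, and set $y_{k+1}=\Pi[x_k-tv_k]$ if $\delta\ge0$ and
  $y_{k+1}=\Pi[x_k+tv_k]$ if $\delta<0$. Increase $k$ by one and go to Step~1.
\end{description}}

The list is back in its original order at iteration $K$, so $F_K$ is the given
objective. To measure the price of an exchange, we associate with each list the
quantity
\begin{align*}
\calE\eqdef{}&\sup_x|F_S(x)-F(x)|+\sup_x|F_{S^c}(x)-F(x)|
+\sup_x\|\nabla F_S(x)-\nabla F(x)\|\\
&+\sup_x\|\nabla^2F_S(x)-\nabla^2F(x)\|
+\sup_{x,v}\Big|\frac1m\sum_{j\in S}|v^T\nabla f_j(x)|
-\EP{|v^T\nabla f(x)|}\Big|,
\end{align*}
where $S=\ii m$, $x\in\calB$ and $\|v\|\le1$. It is bounded by a standard
uniform convergence argument.

\begin{lemma}\label{l:dev}
Suppose that Assumptions~\ref{AS1}, \ref{AS2} and \ref{AS4} hold. Then
$\E\calE\le\Gamma\eqdef\kappa_0LR\sqrt{n/q}$ for an absolute constant
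$\kappa_0\ge1$.
\end{lemma}

\begin{proof}See Appendix.\end{proof}

The next lemma weighs this price against the gain along a flat direction.

\begin{lemma}\label{l:swap}
Suppose that Assumptions~\ref{AS1}--\ref{AS3} and \eqref{params} hold. Fix a
list, a point $x\in\calB$ with $\|\nabla F_S(x)\|\le\gamma$, and a leftmost
eigenpair $(\ell,v)$ of a symmetric matrix satisfying \eqref{Herr}. Let
$S'=S\cup\{b\}\setminus\{a\}$, where $(a,b)$ is uniform in $S\times S^c$, and
let $y$ be the point that Step~4 produces from $x$ for $F_{S'}$. Then
\[
\mathbb{E}_{a,b}\big[F_{S'}(y)\big]\le F_S(x)+\frac{2\calE}m
-\frac{\varsigma t}{4m}\,\mathbf 1_{\ell<3\lambda}.
\]
\end{lemma}

\begin{proof}See Appendix.\end{proof}

\begin{theorem}\label{t:swap}
Suppose that Assumptions~\ref{AS1}--\ref{AS3} and \ref{AS4} hold and that, for
some $\nu\in(0,1)$,
\begin{equation}\label{swaprange}
\min[m,N-m]\ge\Big(\frac{1536\,\kappa_0L^2R}{\varsigma^2\nu}\Big)^2
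n\,m^{\frac2{2+\alpha}}.
\end{equation}
Then \al{SWAP} with $t=t_*$ returns a point certified for $F_{\ii m}$ with
probability at least $1-\nu$, taken over the list and the algorithm's draws. In
that event, a local minimizer of $F_{\ii m}$ with Hessian at least
$\frac12Lm^{-2/3}I$ is computed to any accuracy $\epsilon\in(0,1)$. Only
gradients are evaluated, and the expected number of passes is at most
\eqref{cost} for an absolute constant $\kappa$.
\end{theorem}

\begin{proof}
Condition \eqref{swaprange} is equivalent to
\begin{equation}\label{swaprange2}
\frac{12\,\Gamma}{\varsigma t_*}\le\nu.
\end{equation}
It implies that $q\ge n$ and $t_*\ge\Gamma\ge1/m$, so \eqref{params} holds.

Given $K$ and the pairs, the list at the end of Step~0 is a fixed permutation
of the input, and so has the law of the input. This scrambled list, $K$ and the
pairs are therefore mutually independent. For the analysis, we ignore the
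termination test and continue the iterations through $k=T-1$. This extended run
is a function of the scrambled list and the pairs, and is thus independent of
$K$. In it, the list at iteration $k$ has the law of the input, and $(a_k,b_k)$
is independent of everything computed before Step~3 of iteration $k$.

Let $I_k$ be the number of gradient steps at iteration $k$. Applying
Lemma~\ref{l:swap} conditionally on the past, and then Lemma~\ref{l:dev} and
\eqref{descent}, we obtain that
\[
\E{F_{k+1}(y_{k+1})}\le\E{F_k(y_k)}-\frac{\gamma^2}{2L}\E{I_k}
+\frac{2\Gamma}m-\frac{\varsigma t}{4m}\Prob{\ell_k<3\lambda}.
\]
We sum over $k$ and use $F_0(y_0)=0$, $F_T(y_T)\ge-LR$ and $LR\le T\Gamma/m$.
This yields
\begin{equation}\label{energy}
\frac{\gamma^2}{2L}\sum_{k=0}^{T-1}\E{I_k}
+\frac{\varsigma t}{4m}\sum_{k=0}^{T-1}\Prob{\ell_k<3\lambda}
\le\frac{3T\Gamma}m.
\end{equation}
Since $K$ is uniform and independent of the extended run, \eqref{energy} and
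\eqref{swaprange2} give that
\[
\Prob{\ell_K<3\lambda}=\frac1T\sum_{k=0}^{T-1}\Prob{\ell_k<3\lambda}
\le\frac{12\,\Gamma}{\varsigma t}\le\nu.
\]
Outside this event, $x_K$ is certified for the given objective $F_K$.

Finally, $T\le2m\sqrt{q/n}$, so the right-hand side of \eqref{energy} is at
most $6\kappa_0LR$. With \eqref{cond}, this gives
$\sum_k\E{I_k}\le12\kappa_0R(L/\lambda)^4\le192\kappa_0Rm^{8/3}$. The other
evaluations amount to at most $(n+4)T\le10m^2$ passes. Lemma~\ref{l:cert}
concludes the proof.
\end{proof}

For $\alpha=1$ and fixed constants, a held-out set of size of order $nN^{2/3}$
is thus enough. This is a vanishing fraction of the data when $N\gg n^3$.
Lemma~\ref{l:swap} also has a consequence for global minimizers, which involves
no held-out data.

\begin{corollary}\label{c:global}
Suppose that $f_1,\ldots,f_m$ are independent with a law $P$ satisfying
Assumptions~\ref{AS1}--\ref{AS3}, and that \eqref{swaprange} holds with $N=2m$.
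With probability at least $1-\nu$, every global minimizer $x_*\in\calB$ of
$F_{\ii m}$ satisfies
\[
\nabla^2F_{\ii m}(x_*)\succeq
\frac{\nu\varsigma^2}{1024\,\kappa_0LR\sqrt{nm}}\,I.
\]
\end{corollary}

\begin{proof}
Append $m$ independent terms to the list and take
$t=12\Gamma/(\varsigma\nu)$, which lies in $[1/m,t_*]$ by \eqref{swaprange2}.
Among the global minimizers of $F_S$ in $\calB$, select measurably a point $x$
whose Hessian has the lowest leftmost eigenvalue $\ell$. By
Assumption~\ref{AS2}, $x$ minimizes $F_S$ on $\R^n$, and so $\nabla F_S(x)=0$.
Lemma~\ref{l:swap} with the exact Hessian gives that
\[
\E{\min F_{S'}}\le\E{\min F_S}+\frac{2\Gamma}m
-\frac{\varsigma t}{4m}\Prob{\ell<3\lambda}.
\]
The two minima have the same law. Hence
$\Prob{\ell<3\lambda}\le8\Gamma/(\varsigma t)\le\nu$, and $3\lambda$ is the
stated bound.
\end{proof}

\subsection{Comparison with prior work}

In \cite{Mei18,Mokhtari19}, the curvature of the empirical risk is inherited
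from $F$, and sampling is an error to be controlled. In Theorem~\ref{t:swap}
and Corollary~\ref{c:global}, $F$ may be constant on an open set or contain a
hard instance such as that of Section~\ref{s:lower}. The curvature is then
produced by the sampling itself. In return, we need a larger sample and our
curvature bound decreases with $m$.

The link between replacing one term and the generalization gap, which gives the
price of an exchange, is that of stability theory \cite{Bousquet02}. Following
a solution from a random instance to the given one is the principle of
randomized homotopy methods \cite{BeltranPardo09}. Reversible chains of random
instances are used in \cite{HuangSellke25} for the opposite purpose, as
evidence that very stable local optima of spin glasses are hard to find.
Corollary~\ref{c:global} is an analogue for finite sums of the isolation bounds
of \cite{BeierVocking06}.

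\section{Sharpness of the two thresholds}\label{s:lower}

We now show that the exponents in \eqref{trimrange} and \eqref{swaprange}
cannot be reduced. The algorithms considered may be randomized, and a pass may
now return the values and the derivatives of all orders of all the terms.

\begin{theorem}\label{t:lower}
There exist absolute constants $L\ge1$ and $\kappa_1>0$ with the following
property. Let $\alpha\in[0,1]$, $\epsilon>0$, $N$ a multiple of four and
$1\le m<N$. Suppose that either
\begin{itemize}
\item[(i)] $q\le m^{1/(2+\alpha)}$ and the algorithm chooses the set $S$ of
  $m$ indices, or
\item[(ii)] $q\le m^{2/(2+\alpha)}$ and $S$ is a uniformly random set of $m$
  indices, given to the algorithm.
\end{itemize}
Consider an algorithm making fewer than
$M\eqdef\lfloor\kappa_1(m\epsilon)^{-1/9}\rfloor$ passes. Then there is a list
satisfying Assumptions~\ref{AS1}--\ref{AS3} with $n=2$, $R=6$ and
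$\varsigma=\frac12$, on which its output $x$ satisfies
$\|\nabla F_S(x)\|\le\epsilon$ with probability at most $\frac14$.
\end{theorem}

\begin{proof}
In our example, omitting terms shifts the gradient by a point of a lattice. We
build a staircase that cancels each relevant shift exactly on one cell, and
hide a narrow valley in every cell. Hidden paths are a classical device for
lower bounds \cite{Aldous83,Vavasis93,BubeckMik20}. We may assume that $M\ge1$.
Constants in $\calO(\cdot)$ are absolute.

\medskip\noindent\emph{The valley.}
Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$
and to $1$ on $[1,\infty)$. Fix also an even $C^\infty$ function $\beta$,
nonincreasing on $[0,\infty)$, equal to $1$ on $[0,\frac12]$ and to $0$ on
$[1,\infty)$, with $\beta'\ne0$ where $\beta=\frac12$. Then
$\kappa_\beta\eqdef\min(|\beta'|+|1-2\beta|)>0$. Let $p_0=0$, let
$p_1,\ldots,p_M$ be independent and uniform in $[-1,1]$, and define, for
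$y\in\R^2$,
\begin{gather*}
p(y_1)=\sum_{i=1}^M(p_i-p_{i-1})\chi(My_1-i+1),\qquad
\rho(y_1)=\tfrac16+\big(16M-\tfrac16\big)\chi(y_1+1),\\
u(y)=\rho(y_1)\big(y_2-p(y_1)\big),\qquad
h(y)=(y_1+4)\big(1-2\beta(u(y))\big).
\end{gather*}
Fix a $1$-periodic $C^\infty$ function $\pi$ with $\pi(w)=8w$ for
$|w|\le\frac14$, and let $\tilde h(w_1,w_2)=h(\pi(w_1),\pi(w_2))$. On the range
of $(\pi,\pi)$, the derivatives of $u$ of order $r\ge1$ are
$\calO(M^{r+1})=\calO(M^{2r})$. By the chain rule, those of $\tilde h$ of
orders one to four are bounded in norm by some $\Lambda=\calO(M^8)$ that does
not depend on the $p_i$.

\medskip\noindent\emph{The list.}
Let $Q=q$ in case (i) and $Q=\lceil4\sqrt q\,\rceil$ in case (ii). In both
cases,
\begin{equation}\label{Qbound}
Q^{2+\alpha}\le125\,m.
\end{equation}
Define a staircase by $\sigma(w)=w\chi(8|w|-1)$ for $|w|\le\frac12$ and
$\sigma(w+1)=\sigma(w)+1$. It is smooth, odd and nondecreasing, vanishes on
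$[-\frac18,\frac18]$, and satisfies $|\sigma(w)|\ge\frac14$ for
$|w|\ge\frac14$. Let $\omega(w)=w\chi(|w|-2)$, let $U$ be a primitive of
$\sigma(Qw)/m+\omega(w)$, and set
\[
f_j(x)=U(x_1)+U(x_2)+\frac{\tilde h(Qx)}{8mQ\Lambda}-z_j^Tx,
\]
where each element of $\{-1,1\}^2$ occurs $N/4$ times among the $z_j$.

The second and third derivatives of $f_j$ are $\calO(1+Q^2/m)$. A bounded
Lipschitz function is $\alpha$-H\"older, so the third derivative has H\"older
constant $\calO(1+Q^{2+\alpha}/m)$. The gradient is $\calO(1+Q/m)$ for
$\|x\|\le6$. By \eqref{Qbound}, all these quantities are bounded by an absolute
constant $L$. For $\|x\|\ge6$,
\[
x^T\nabla f_j(x)\ge\sum_{i=1}^2\big(x_i\omega(x_i)-2|x_i|\big)
\ge\|x\|^2-18-2\sqrt2\,\|x\|\ge0.
\]
Pairing $z_j$ with $-z_j$ shows that the mean of $|v^T\nabla f_j(x)|$ is at
least that of $|v^Tz_j|$, which is $\|v\|_\infty\ge\frac12$.
Assumptions~\ref{AS1}--\ref{AS3} therefore hold.

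\medskip\noindent\emph{Location of the near-critical points.}
Let $k=\sum_{j\in S}z_j=-\sum_{j\notin S}z_j\in\mathbb Z^2$. In case (i),
$\|k\|_\infty\le Q$ for every $S$. In case (ii),
$\E{k_i^2}=m(N-m)/(N-1)\le q$, and Chebyshev's inequality gives
$\|k\|_\infty\le Q$ with probability at least $\frac78$. Suppose that
$\|k\|_\infty\le Q$ and $\|\nabla F_S(x)\|\le\epsilon$. We claim that
$y=(\pi(Qx_1),\pi(Qx_2))$ satisfies
\begin{equation}\label{end}
y_1>1\quad\text{and}\quad|y_2-p(y_1)|\le\frac1{16M}.
\end{equation}
Let $\epsilon'=m\Lambda\epsilon$. Since $m\epsilon\le(\kappa_1/M)^9$, we can
choose $\kappa_1$ so that $m\epsilon<\frac18$ and $M\epsilon'$ is below any
required absolute constant. We have that
\[
\partial_iF_S(x)=\frac{\sigma(Qx_i-k_i)}m+\omega(x_i)
+\frac{\partial_i\tilde h(Qx)}{8m\Lambda}.
\]
The first two terms never have opposite signs, because $|k_i|\le Q$ and
$\omega$ vanishes on $[-2,2]$. Hence
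$|\sigma(Qx_i-k_i)|\le m\epsilon+\frac18<\frac14$. It follows that
$|Qx_i-k_i|<\frac14$, $\omega(x_i)=0$, $y_i=8(Qx_i-k_i)\in(-2,2)$ and
\begin{equation}\label{kkt}
|\Lambda\sigma(y_i/8)+\partial_ih(y)|\le\epsilon'\qquad(i=1,2).
\end{equation}
Here $\sigma(y_i/8)=0$ if $|y_i|\le1$, and $y_i\sigma(y_i/8)\ge0$ in all cases.

The derivative $\partial_2h=-2(y_1+4)\rho\beta'(u)$ is zero or has the sign of
$y_2-p(y_1)$, which is that of $y_2$ when $|y_2|>1$. Thus \eqref{kkt} gives
$|\partial_2h|\le\epsilon'$, whence $|\beta'(u)|\le\frac32\epsilon'$ and
$|1-2\beta(u)|\ge\kappa_\beta/2$. Moreover,
\[
\partial_1h=1-2\beta(u)
+\Big(\frac{\rho'}\rho(y_2-p)-p'\Big)\partial_2h
=1-2\beta(u)+\calO(M\epsilon').
\]
So $\partial_1h$ has the sign of $1-2\beta(u)$, and $|\partial_1h|>\epsilon'$.
By \eqref{kkt}, we must then have $|y_1|>1$, with $y_1$ and $1-2\beta(u)$ of
opposite signs. If $y_1<-1$, then $\rho=\frac16$, $|u|\le\frac12$ and
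$1-2\beta(u)=-1$, a contradiction. Hence $y_1>1$ and $\beta(u)>\frac12$, which
proves \eqref{end}.

\medskip\noindent\emph{The end of the valley is hard to find.}
We may assume that the algorithm evaluates exactly $M-1$ points, and count its
output as the $M$-th. The result of a pass at $x$ is determined by the values of
$h$ near the associated point $y$. Say that the $i$-th point is a \emph{hit} if
$y_1\ge i/M$ and $|y_2-p(y_1)|\le1/(16M)$.

Consider a modified oracle which answers the $i$-th request correctly if
$y_1<i/M$, and otherwise as if $h(y)$ were $y_1+4$. Its $i$-th answer depends on
the path only through $p_1,\ldots,p_i$. In the modified run, the $i$-th point is
therefore independent of $p_i,\ldots,p_M$. If $y_1\ge i/M$, then $p(y_1)$ is a
convex combination of at most two of these variables, and has a density bounded
by one. Each point is thus a hit with probability at most $1/(8M)$, and a hit
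occurs with probability at most $\frac18$.

If there is no hit, all the modified answers are correct, the two runs
coincide, and the output violates \eqref{end}. The probability of success is
thus at most $\frac18+\frac18$ on average over $p_1,\ldots,p_M$, and hence for
some fixed value of these parameters.
\end{proof}

Below the thresholds, no bound polynomial in $N$ and $\log(1/\epsilon)$ is
therefore possible. For fixed dimension and constants, Theorems~\ref{t:trim}
and \ref{t:lower}(i) match up to a factor of order $\log N$, and
Theorems~\ref{t:swap} and \ref{t:lower}(ii) up to a constant factor. When
$\alpha=0$, the condition in (ii) always holds. Lipschitz Hessians are thus
enough for trimming, but not for a random split of any size.

\section{Conclusions}\label{s:concl}

Under Assumptions~\ref{AS1}--\ref{AS3} with Lipschitz third derivatives, we have
measured how fragile the worst case of finite-sum minimization is. In fixed
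dimension, a hard sum can withstand the removal of any set of a prescribed size
of order $N^{1/3}$, or of a random set of size of order $N^{2/3}$. Slightly
above these sizes, a nondegenerate local minimizer is computed at a cost
polynomial in $N$ and logarithmic in the accuracy.

The results have limitations. They require $N$ to be large compared with $n$,
and so do not cover overparameterized networks. The algorithms use the
constants of the assumptions, the exponent $8/3$ has not been optimized, and we
report no numerical tests. The lower bound for chosen terms relies on $m$ being
prescribed. Finally, \al{SWAP} reads the held-out terms. We do not know whether
it is possible to do without them for independent samples.

\appendix

\section*{Proof of Lemma~\ref{l:cert}}

On the ball of radius $\lambda/L$ centred at $x$, Assumption~\ref{AS1} and
\eqref{Herr} give $\|H-\nabla^2F_S(y)\|\le2\lambda$. Since
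$H\succeq3\lambda I$, we have $\nabla^2F_S(y)\succeq\lambda I$ on this ball, and
the Jacobian $H^{-1}(H-\nabla^2F_S(y))$ of the map
$y\mapsto y-H^{-1}\nabla F_S(y)$ has norm at most $\frac23$. This map moves $x$
by at most $\gamma/(3\lambda)=\lambda/(3L)$, and is therefore a contraction of
the ball into itself. Its fixed point $x_*$ is a critical point with
$\nabla^2F_S(x_*)\succeq\lambda I$. After $i$ steps,
$\|y-x_*\|\le(\frac23)^i\lambda/L$ and
$\|\nabla F_S(y)\|\le(\frac23)^i\lambda$. The result follows from
$\lambda\le1\le L$ and $\log\frac32>\frac13$.

\section*{Proof of Lemma~\ref{l:probe}}

Let $\varphi(w)=F_S(x+wv)$, and let $\varphi_3$ be its cubic Taylor polynomial
at zero. By Assumption~\ref{AS1},
\[
|\varphi(\pm t)-\varphi_3(\pm t)|\le\tfrac16Lt^{3+\alpha}
\quad\text{and}\quad
|\varphi'(\pm t)-\varphi_3'(\pm t)|\le\tfrac12Lt^{2+\alpha}.
\]
Let $\delta_3=\varphi'(0)+\frac16t^2\varphi'''(0)$. Then
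$\delta_3=\frac16[\varphi_3'(-t)+4\varphi_3'(0)+\varphi_3'(t)]$, and the second
inequality gives $|\delta_S(x,v)-\delta_3|\le\frac16Lt^{2+\alpha}$. The result
now follows from the first inequality and the identity
$\varphi_3(et)=\varphi(0)+et\delta_3+\frac12t^2\varphi''(0)$.

\section*{Proof of Lemma~\ref{l:offsets}}

We first locate $\tau$. The expected numbers of offsets in $[0,2LR]$ and in
$[\Theta-3LR,\Theta]$ are $q/12$ and $q/8$. By Markov's inequality, both numbers
are less than $q$, except with probability $\frac1{12}+\frac18<\frac14$. The
$m$-th smallest offset then lies in $[2LR,\Theta-3LR]$. Since $|f_j|\le LR$ on
$\calB$, it follows that $\tau\in[LR,\Theta-2LR]$ for all $x\in\calB$.

We now treat $\tau$ as a free parameter in this interval. Let
$\eta=\varsigma t/64$ and $\varrho=\eta/(8L)$. Partition the range of each of
$x$, $v$, $c$ and $\tau$ into pieces of diameter at most $\varrho$. A ball of
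radius $R$ needs at most $(1+4R/\varrho)^n$ pieces, so there are at most
$(5\Theta/\varrho)^{2n+2}$ product cells. By \eqref{Xi},
\[
\frac{5\Theta}\varrho=\frac{61440\,\varsigma N}\Xi\le N.
\]
In each cell containing a point that satisfies \eqref{spread}, fix one such
point $(x',v',c',\tau')$. These choices do not depend on the offsets.

Each summand in \eqref{spread} is at most $2L$. Hence at least
$\varsigma N/(16L)$ indices $j$ satisfy
$|v'^T\nabla f_j(x')-c'|\ge\varsigma/8$. For each of them, the event
\[
\tau'+\tfrac13\eta\le f_j(x')+c_j\le\tau'+\tfrac23\eta
\]
requires $c_j$ to lie in a subinterval of $[0,\Theta]$ of length $\eta/3$.
These events are independent, so the probability that none occurs is at most
\[
\exp\Big(-\frac{\varsigma N}{16L}\cdot\frac\eta{3\Theta}\Big)
=\exp\Big(-\frac\Xi{73728}\Big)\le N^{-6n}.
\]
Except with probability $N^{2n+2-6n}<\frac14$, each of the fixed points
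therefore has an index $b$ for which the event occurs.

Within a cell, $v^T\nabla f_b(x)-c$ varies by at most
$3L\varrho\le\varsigma/16$, and $f_b(x)-\tau$ by at most $2L\varrho<\eta/3$. The
index $b$ thus satisfies \eqref{partner} throughout its cell. The two
exceptional probabilities add up to less than $\frac12$.

\section*{Proof of Lemma~\ref{l:dev}}

Let $\theta=(x,v)$ range over $\{x\in\calB,\ \|v\|\le1\}$, and let
$\psi(f,\theta)$ be one of
\[
f(x),\qquad v^T\nabla f(x),\qquad v^T\nabla^2f(x)v,\qquad|v^T\nabla f(x)|.
\]
Each of these functions vanishes at $\theta=0$ and is $3L$-Lipschitz in
$\theta$. Each of the five terms of $\calE$ is of the form
$\sup_\theta|Z_\theta|$, where
\[
Z_\theta=\frac1{|A|}\sum_{j\in A}\psi(f_j,\theta)-\EP{\psi(f,\theta)},
\qquad A\in\{S,S^c\}.
\]
Hoeffding's inequality \cite[Theorems~2 and 4]{Hoeffding63} states that the mean
of $r$ values in $[-c,c]$, drawn independently or without replacement, deviates
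from its expectation by $w$ or more with probability at most
$2e^{-rw^2/(2c^2)}$. Since $|A|\ge q$, we obtain that
\[
\Prob{|Z_\theta-Z_{\theta'}|\ge w}\le
2\exp\Big(-\frac{w^2}{2\zeta^2\|\theta-\theta'\|^2}\Big),
\qquad\zeta=\frac{3L}{\sqrt q}.
\]
For a continuous centred process with such increments and $Z_0=0$, Dudley's
inequality \cite[Section~8.1]{Vershynin18} bounds $\E{\sup_\theta|Z_\theta|}$ by
an absolute multiple of $\zeta\int_0^\infty\sqrt{\log\mathcal N(w)}\,dw$, where
$\mathcal N(w)$ is the covering number of the index set at radius $w$. Here
$\mathcal N(w)\le(1+4R/w)^{2n}$, and $\mathcal N(w)=1$ for $w\ge2R$. The
integral is thus $\calO(R\sqrt n)$, and adding the five terms gives the result.

\section*{Proof of Lemma~\ref{l:swap}}

Since $F_{S'}=F_S+(f_b-f_a)/m$, we have that
\[
\mathbb{E}_{a,b}\big[F_{S'}(x)\big]
=F_S(x)+\frac{F_{S^c}(x)-F_S(x)}m\le F_S(x)+\frac\calE m.
\]
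This proves the lemma if $\ell\ge3\lambda$, because then $y=x$.

Suppose now that $\ell<3\lambda$, and let $\delta=\delta_{S'}(x,v)$. By
\eqref{Herr}, $v^T\nabla^2F_{S'}(x)v\le\ell+\lambda+2L/m$. Since projecting does
not increase $F_{S'}$, Lemma~\ref{l:probe} gives that
\begin{equation}\label{A1}\tag{A.1}
F_{S'}(y)-F_{S'}(x)\le-t|\delta|
+\frac{t^2}2\Big(\ell+\lambda+\frac{2L}m\Big)+\frac L3t^{3+\alpha}.
\end{equation}
To bound $|\delta|$ from below, let $d_j=v^T\nabla f_j(x)$ and
$o_j=\delta_{\{j\}}(x,v)$. Assumption~\ref{AS1} gives $|o_j-d_j|\le Lt^2/6$. We
may write $m\delta=c-o_a$, where $c=o_b+\sum_{j\in S}o_j$ does not depend on
$a$. The mean of the $d_j$ over $S$ is at most $\gamma$ in modulus, so
\eqref{mad} yields, for every $b$,
\[
2m\,\mathbb{E}_a|\delta|\ge\frac1m\sum_{j\in S}|d_j|-\gamma-\frac{Lt^2}3.
\]
Assumption~\ref{AS3}, the definition of $\calE$ and \eqref{Herr} also give that
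\[
\varsigma\le\gamma+|\ell|+\lambda+\frac1m\sum_{j\in S}|d_j|+\calE.
\]
Substituting these two bounds in the expectation of \eqref{A1}, we deduce that
\begin{align*}
\frac{2m}t\,\mathbb{E}_{a,b}\big[F_{S'}(y)-F_{S'}(x)\big]
\le{}&-\varsigma+\calE+\big(|\ell|+mt\ell\big)
+\big(2\gamma+\lambda+mt\lambda\big)\\
&+\Big(\frac{Lt^2}3+2Lt+\frac23Lmt^{2+\alpha}\Big).
\end{align*}
Recall that $mt\ge1$. The first bracket is nonpositive if $\ell\le0$, and at
most $6mt\lambda$ if $0\le\ell<3\lambda$. The second is at most $4mt\lambda$,
and the third at most $3\varsigma/128$ by \eqref{small}. Since
$mt\lambda=\varsigma/256$, their sum is at most $\varsigma/16$. Using $t\le1$,
we conclude that
\[
\mathbb{E}_{a,b}\big[F_{S'}(y)-F_{S'}(x)\big]
\le-\frac{\varsigma t}{4m}+\frac\calE m,
\]
and adding the first inequality of this proof gives the result.

\end{document}
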